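\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Marg}{\mathtt{Marg}}
\newcommand{\TD}{\mathtt{TensorDecomp}}
\newcommand{\LV}{\mathtt{LinearView}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Short Counting Proofs for Sequential Local Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential local learning algorithm of Park, Yang and Shin recovers unobserved marginals of a latent graphical model (GM) by repeatedly calling local solvers. Their main theorem says that a successful run takes $O(|V|^{K+L})$ iterations. Their hardest result says that the run does succeed on a random $d$-regular graph, $d\ge5$, when a small constant fraction of the nodes is latent. We give simpler, self-contained proofs of both. The first is a single use of the pigeonhole principle. For the second, we replace the analysis of a random exploration process by a standard edge count and one sum of degrees. The new argument also needs fewer iterations and smaller marginals, and it covers $d=4$, the least degree for which the statement holds.
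\end{abstract}

\section{Introduction}

The parameters of a pairwise graphical model (GM) are determined by its marginals on edges. When some nodes are latent, the marginals that involve them have to be computed from visible ones. Tensor decomposition \cite{aghkt} and exclusive views \cite{cl} do this for special local structures. Park, Yang and Shin \cite{pys} showed that conditioning and marginalization create such structures in loopy graphs, and that each recovered marginal can be used to recover further ones.

Their main theorem \cite[Theorem 5]{pys} bounds the number of iterations of the resulting algorithm by $O(|V|^{K+L})$. Here $K$ limits the number of conditioned nodes and $L$ limits the size of a local structure. That theorem assumes that the algorithm succeeds. The longest proof in their paper establishes success on random regular graphs \cite[Lemma 9]{pys}. We treat both statements, so that the difficult part of the analysis is covered too.

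\vspace{0.05in}
\noindent{\bf Contribution.}
Theorem \ref{thm:main} is the iteration bound in full generality, with the explicit value $|V|^{K+L}+1$. The original proof builds a second sequence, consisting of the small subsets of the recovered sets, and uses the fact that this sequence controls the algorithm. We count the outputs directly, which removes both steps. The original is already short and rests on the same counting principle, so this saving is modest. A few more lines lower the exponent by one (Proposition \ref{prop:exponent}).

The larger simplification is in Theorem \ref{thm:regular}, on random regular graphs. The proof in \cite{pys} explores the graph around a latent set by a six-step procedure with restarts. It estimates the probability that no latent node is recoverable, and then accounts for the orders of the marginals consumed along the way. We use randomness only for the familiar fact that small sets span few edges. Summing degrees in the neighborhood of the remaining latent nodes then produces a recoverable node. No accounting of orders is needed, because we keep one marginal and enlarge it one node at a time. With $H$ the latent set, the two results compare as follows.
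\begin{center}
\begin{tabular}{lcccc}
\hline
 & degree & $K$ & order of visible marginals & iterations\\
\hline
\cite[Lemma 9]{pys} & $d\ge5$ & $2d-2$ & $2(d-1)^2|H|$ & $2d|H|$\\
Theorem \ref{thm:regular} & $d\ge4$ & $2d-2$ & $d^2|H|$ & $2|H|$\\
\hline
\end{tabular}
\end{center}
No result of \cite{pys} is assumed. The one outside theorem we use is that a random pairing gives a simple graph with probability bounded away from zero.

\vspace{0.05in}
\noindent{\bf Related works.}
The closest work is \cite{pys}, and we know of no other proof of either statement. We keep its algorithm and its overall plan of finding a recoverable node in every small set. We also keep three of its devices: conditioning on the neighbors of two views, fixing a label by the sign of an edge parameter, and reusing recovered nodes through $\LV$. The argument for Theorem \ref{thm:main} is the textbook bound for inflationary fixed points, as in the evaluation of Datalog programs \cite{ahv}.

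The sparsity of small sets is the usual first-moment computation behind the expansion of random regular graphs \cite{hlw}. Deriving unique neighbors from expansion is familiar from expander codes \cite{ss}. Halpern and Sontag \cite{hs} learn noisy-or networks by successively removing latent variables with the help of singly coupled triplets. Passing from a known node to its only unknown neighbor is the infection, or zero forcing, rule that Burgarth and Maruyama \cite{bm} use to identify spin networks.

\section{Preliminaries}

\subsection{Graphical Model}

Let $G=(V,E)$ be a simple graph on $n$ nodes. We write $N(i)$ for the set of neighbors of $i$, $N[A]$ for $A$ together with all its neighbors, and $e(U)$ for the number of edges inside $U$. The graph $G\setminus C$ is induced by $V\setminus C$. A GM on $G$ is a distribution on $\{0,1\}^V$ of the form
\[
\PP(x)\propto\exp\Bigg(\sum_{(i,j)\in E}\beta_{ij}x_ix_j+\sum_{i\in V}\gamma_ix_i\Bigg).
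\]
The nodes are split into a latent set $H$ and a visible set $O$. As in \cite{pys}, the graph is given, marginals are exact, and the \emph{pairwise marginals} to be recovered are $\PP(x_i,x_j)$ for $(i,j)\in E$.

Three facts are immediate from the product form. Separation in $G$ implies conditional independence. Conditioning on $x_C=s$ gives a GM on $G\setminus C$. Finally, \emph{flipping} $i$, that is, replacing $x_i$ by $1-x_i$, gives a GM on $G$ in which the edge parameters at $i$ are negated and the other edge parameters are unchanged. Flips of latent nodes cannot be observed, so recovery is always meant up to such flips.

Faithfulness is imposed in \cite{pys} on every GM that occurs, including the conditioned ones. Written out, it reads as follows.

\begin{assumption}[Faithful]\label{as:faithful}
Whenever $i$ and $j$ are connected in $G\setminus C$, the variables $x_i,x_j$ are dependent given $x_C=s$, for every $s$.
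\end{assumption}
Taking $C=V\setminus\{i,j\}$ shows that $\beta_{ij}\ne0$ on every edge.

\subsection{Local Algorithms}

We need two subroutines. The first is classical \cite{chang,aghkt}, and the second is from \cite{pys}.

\begin{proposition}\label{prop:local}
The following hold under Assumption \ref{as:faithful}.
\begin{itemize}
\item[(a)] $(\TD)$ If $j,k,\ell$ are connected to $i$ and lie in different components of $G\setminus\{i\}$, then $\PP(x_j,x_k,x_\ell)$ determines $\PP(x_i,x_j,x_k,x_\ell)$ up to flipping $i$.
\item[(b)] $(\LV)$ If $j$ is connected to $i$ and is disconnected from $S$ in $G\setminus\{i\}$, then $\PP(x_i,x_j)$ and $\PP(x_j,x_S)$ determine $\PP(x_i,x_j,x_S)$.
\end{itemize}
\end{proposition}
Appendix \ref{app:local} recalls the $2\times2$ linear algebra behind both.

\section{Marginalizing, Conditioning and Peeling}

This section describes the one local structure that we will look for in a random regular graph. Only Definitions \ref{def:marg} and \ref{def:label} are needed to state the iteration bound.

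\subsection{Key Ideas}

We begin with an equivalent form of \cite[Definition 3]{pys}.

\begin{definition}[Marginalization]\label{def:marg}
A set $R$ is marginalizable in $G$ if every component of $G\setminus R$ has at most two neighbors in $R$. In that case $\Marg(R,G)$ is the graph on $R$ in which two nodes are adjacent when $G$ joins them by a path with no interior node in $R$.
\end{definition}

In the next definition, $A$ should be thought of as the set of latent nodes not yet recovered.

\begin{definition}[Peel]\label{def:peel}
A node $j\notin A$ is a private view of $i\in A$, relative to $A$, if $i$ is the only neighbor of $j$ in $N[A]$. A peel of $A$ is a tuple $(i,j,k,\ell)$ of distinct nodes such that $j,k$ are private views of $i\in A$, and $\ell\notin A$ is joined to $i$ by a path whose other nodes lie in $A$. Its conditioning set is $C=(N(j)\cup N(k))\setminus\{i\}$.
\end{definition}

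For instance, a node with three private views gives a peel. Privacy means that $C$ is disjoint from $N[A]$, so $C$ avoids $j$, $k$ and the path from $i$ to $\ell$. In $G\setminus C$, the only neighbor of $j$ and of $k$ is $i$. Hence $R=\{i,j,k,\ell\}$ is attached to the rest of $G\setminus C$ only at $i$ and $\ell$. It is therefore marginalizable, and
\begin{equation}\label{eq:star}
\Marg(R,G\setminus C)\text{ is the star with center $i$ and leaves $j,k,\ell$.}
\end{equation}

A \emph{peeling} of $H$ is a sequence of peels $(i_r,j_r,k_r,\ell_r)$ of sets $A_r$, $0\le r<|H|$, where $A_0=H$ and $A_{r+1}=A_r\setminus\{i_r\}$. We write $C_r$ for the conditioning sets. If every nonempty subset of $H$ has a peel, a peeling can be chosen greedily.

\subsection{Labeling Issues}\label{sec:label}

A solver that is run once for each value of $x_C$ must name the two states of $x_i$ in the same way each time. The following notion from \cite{pys} ensures this.

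\begin{definition}[Label-Consistency]\label{def:label}
A quadruple $(i,j,p,C)$, with $p\in\{+,-\}$, is label-consistent if
$\PP(x_j=1\mid x_i=1,x_C=s)-\PP(x_j=1\mid x_i=0,x_C=s)$
has sign $p$ for every $s$.
\end{definition}

A peeling supplies its own labels. For $r=0,1,\dots$ in turn, flip $i_r$ if necessary so that $\beta_{i_rj_r}>0$. This does not disturb an earlier edge $(i_q,j_q)$, $q<r$, because neither of its ends lies in $A_r$. Since $N(j_r)\subset C_r\cup\{i_r\}$, the log-odds of $x_{j_r}$ given $x_{i_r}$ and $x_{C_r}$ equal $\beta_{i_rj_r}x_{i_r}$ plus a function of $x_{C_r}$. So, with no knowledge of the parameters and no loss of generality,
\begin{equation}\label{eq:labels}
(i_r,j_r,+,C_r)\text{ is label-consistent for every $r$.}
\end{equation}

\section{Sequential Local Learning}

\subsection{Algorithm}

We now restate \cite[Algorithm 1]{pys}. It is given a bound $K$, a family $\mathcal L$ of label-consistent quadruples, and the marginals on the members of a family $\sigma_0\subset2^V$. It is also given two classes $\mathcal N$ and $\mathcal M$, whose members are pairs consisting of a graph and a family of subsets of its nodes. They list the instances handled by two black boxes. From the marginals on the listed subsets, $\mathtt{NonConvexSolver}$ returns the whole distribution up to flips of the unlisted nodes, and $\mathtt{Merge}$ returns the marginal on the union of the subsets.

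For example, $\TD$ corresponds to the member of $\mathcal N$ formed by the star with leaves $j,k,\ell$ and the family $\{\{j,k,\ell\}\}$. Likewise, $\LV$ corresponds to the members of $\mathcal M$ formed by a graph as in Proposition \ref{prop:local}(b) and the family $\{\{i,j\},S\cup\{j\}\}$.

For every $C\subset V$ with $|C|\le K$, the algorithm has the following \emph{rules}.
\begin{itemize}
\item[$\circ$] \emph{Solve.} Let $(\Marg(R,G\setminus C),\mathcal S)\in\mathcal N$. Suppose that each $i\in R\setminus\bigcup\mathcal S$ has some $(i,j,p,C)\in\mathcal L$ with $j\in\bigcup\mathcal S$. The inputs are the sets $S\cup C$ for $S\in\mathcal S$, and the output is $R\cup C$.
\item[$\circ$] \emph{Merge.} Let $(G\setminus C,\mathcal T)\in\mathcal M$ and $T=\bigcup\mathcal T$. The inputs are the sets $S\cup C$ for $S\in\mathcal T$, and the output is $T\cup C$.
\end{itemize}
A set, or its marginal, is \emph{known at time $t$} if it is contained in a member of $\sigma_t$. One iteration is
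\begin{equation}\label{eq:update}
\sigma_{t+1}=\sigma_t\cup\{\text{outputs of the rules whose inputs are all known at time $t$}\}.
\end{equation}
These are conditions $\mathcal C1$--$\mathcal C4$ of \cite{pys}. Enlarging $\sigma_0$, $\mathcal L$, $\mathcal N$ or $\mathcal M$ can only enlarge each $\sigma_t$.

\subsection{Number of Iterations}

Let $L$ be the largest number of nodes of a graph in $\mathcal N$ or $\mathcal M$. The following is \cite[Theorem 5]{pys} with an explicit bound.

\begin{theorem}\label{thm:main}
For any $\mathcal L$ and $\sigma_0$, the sequence $\sigma_t$ is constant for $t\ge|V|^{K+L}+1$. In particular, if all pairwise marginals are ever recovered, they are recovered within $|V|^{K+L}+1$ iterations.
\end{theorem}

The proof, in Appendix \ref{app:main}, never looks at the inputs of a rule. It uses $L$ only through $|R|,|T|\le L$, so it also applies when small sets are merged inside a large graph. Looking at the inputs, as \cite{pys} does, is not needed for the theorem, but it can be made to save a factor of $|V|$.

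\begin{proposition}\label{prop:exponent}
If $K+L\ge1$, every set that is ever known is known at time $|V|^{K+L-1}+2$.
\end{proposition}
We prove this in Appendix \ref{app:exponent}.

\section{Examples}

We turn to graphs on which the algorithm succeeds. From now on, $\mathcal N$ and $\mathcal M$ include $\TD$ and $\LV$. When $H$ has a peeling, we fix one, label the latent nodes as in Section \ref{sec:label}, and include the quadruples \eqref{eq:labels} in $\mathcal L$.

\vspace{0.05in}
\noindent{\bf Graph with a peeling.}
Each peel costs one call of $\TD$ and one call of $\LV$.

\begin{lemma}\label{lem:peel}
Let $G$ have maximum degree at most $d$, where $d\ge2$, and let $H\ne\emptyset$ have a peeling. If $K=2d-2$ and $\sigma_0=\{S\subset O:|S|\le d^2|H|\}$, then all pairwise marginals are known at time $2|H|$.
\end{lemma}
The proof, in Appendix \ref{app:peel}, starts from the joint marginal of the visible nodes near $H$ and adds the latent nodes to it one by one.

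\vspace{0.05in}
\noindent{\bf Random regular graph.}
Let $G$ be uniform among the simple $d$-regular graphs on $n$ nodes, with $dn$ even. We write a.a.s.\ for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{thm:regular}
For each $d\ge4$ there is $c>0$ such that a.a.s.\ every nonempty set of at most $cn$ nodes has a peel. Consequently, a.a.s.\ the following holds for all latent sets with $1\le|H|\le cn$ and all GMs on $G$ satisfying Assumption \ref{as:faithful}. With $K=2d-2$ and $\sigma_0=\{S\subset O:|S|\le d^2|H|\}$, all pairwise marginals are known at time $2|H|$.
\end{theorem}

Since $d^2\le2(d-1)^2$ for $d\ge4$, this contains \cite[Lemma 9]{pys}. The idea of the proof, given in Appendix \ref{app:regular}, is that for small $A$ the graph induced by $N[A]$ has average degree at most slightly above two. The nodes of $A$ have degree $d$ in it, so many other nodes must have degree one. Those nodes are private views.

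Like \cite[Lemma 9]{pys}, the theorem counts iterations on exact marginals whose order grows with $|H|$. It does not give polynomial running time or sample size when $|H|$ is linear in $n$.

\vspace{0.05in}
\noindent{\bf Cubic graph.}
The degree in Theorem \ref{thm:regular} cannot be lowered further.

\begin{proposition}\label{prop:cubic}
Let $G$ be $3$-regular, let $H$ be the node set of a cycle, and let $\mathcal N$ consist of $\TD$ alone. For any $K$, $\mathcal L$, $\mathcal M$ and $\sigma_0\subset2^O$, no set meeting $H$ is ever known.
\end{proposition}
Appendix \ref{app:cubic} has the proof. Every cubic graph has a cycle of length $O(\log n)$, because the levels of a breadth-first search at least double until a cycle closes. So for $d=3$ no constant $c>0$ works for all latent sets.

\section{Conclusion}

The iteration bound for sequential local learning needs only that outputs are small. Success on random regular graphs needs only that small sets are sparse. Apart from that sparsity estimate the argument is deterministic, so it applies to every regular graph of degree at least four that satisfies the estimate.

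\appendix

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

Let $J_{ab}=\PP(x_j=a\mid x_i=b)$. This $2\times2$ matrix is invertible because $x_i$ and $x_j$ are dependent.

(a) Put $Q_{ba}=\PP(x_i=b,x_k=a)$, and let $D$ be diagonal with $D_{bb}=\PP(x_\ell=1\mid x_i=b)$. By faithfulness, $Q$ is invertible and $D_{00}\ne D_{11}$. By conditional independence, the given matrices $[\PP(x_j,x_k)]$ and $[\PP(x_j,x_k,x_\ell=1)]$ equal $JQ$ and $JDQ$. Diagonalize $(JDQ)(JQ)^{-1}=JDJ^{-1}$ and scale each eigenvector to have sum one. This gives $D$ and $J$ up to exchanging the two values of $b$. Then $Q=J^{-1}(JQ)$, and $J,Q,D$ determine the joint distribution.

(b) For each $s$, the vector $[\PP(x_j,x_S=s)]$ equals $J\,[\PP(x_i,x_S=s)]$. Invert $J$, and use $\PP(x_i,x_j,x_S)=\PP(x_j\mid x_i)\,\PP(x_i,x_S)$. \done

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The families $\sigma_{t+1}\setminus\sigma_t$ are pairwise disjoint and consist of outputs, which have at most $K+L$ nodes. There are at most $n^{K+L}+1$ such sets, since each nonempty one is the set of entries of a $(K+L)$-tuple. Hence $\sigma_{t+1}=\sigma_t$ for some $t\le n^{K+L}+1$, and by \eqref{eq:update} the sequence is constant from then on. \done

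\section{Proof of Proposition \ref{prop:exponent}}\label{app:exponent}

Suppose that some set first becomes known at time $t+1\ge2$. It lies in the output $Y$ of a rule whose inputs are known at time $t$, while $Y$ is not. So these inputs are proper subsets of $Y$. They were not all known at time $t-1$, since otherwise $Y\in\sigma_t$. Thus a set of at most $K+L-1$ nodes first becomes known at time $t$. Repeating the argument gives such a set for each of the times $t,t-1,\dots,1$. These sets are distinct, so $t\le n^{K+L-1}+1$. \done

\section{Proof of Lemma \ref{lem:peel}}\label{app:peel}

Let $W$ be the set of nodes within distance two of $H$. We show by induction that $W\setminus A_r$ is known at time $2r$. This holds for $r=0$, because $|W\setminus H|\le(d+d(d-1))|H|=d^2|H|$.

Assume it for some $r<|H|$, and drop the index from $A_r$, $C_r$ and the peel. We have $|C|\le2d-2$ and $C\cup\{j,k,\ell\}\subset W\setminus A$. Apply two rules, both conditioned on $C$.
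\begin{itemize}
\item[1.] By \eqref{eq:star} and \eqref{eq:labels}, $\TD$ makes $C\cup\{i,j,k,\ell\}$ known at time $2r+1$.
\item[2.] The node $j$ is isolated in $G\setminus(C\cup\{i\})$, so $\LV$ applies with $S=W\setminus(A\cup C\cup\{j\})$. Its inputs $C\cup\{i,j\}$ and $W\setminus A$ are known at time $2r+1$. Its output is $(W\setminus A)\cup\{i\}=W\setminus A_{r+1}$.
\end{itemize}
Both calls return the true marginals. Indeed, Proposition \ref{prop:local} applies to the GM conditioned on each value of $x_C$, the flip of $i$ is decided by \eqref{eq:labels}, and $\PP(x_C)$ is known.

So $W$ is known at time $2|H|$. It contains every edge that meets $H$, and all other edges belong to $\sigma_0$. \done

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}

Set $\delta=1/(2d+2)$, define $\varepsilon<1/4$ by $(2\varepsilon)^\delta=2^{-d-4}$, and let $c=\varepsilon/(d+1)$.

\vspace{0.05in}
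\noindent{\bf Small sets are sparse.}
We first check that a.a.s.
\begin{equation}\label{eq:sparse}
e(U)<(1+\delta)|U|\qquad\text{whenever }1\le|U|\le\varepsilon n.
\end{equation}
Give each node $d$ points and pair the $dn$ points uniformly at random. For fixed $d$ and large $n$, the resulting multigraph is simple with probability bounded away from zero, and conditioned on being simple it is a uniform $d$-regular graph \cite{bollobas,wormald}. So it is enough to prove \eqref{eq:sparse} for the pairing.

Fix $U$ of size $u\le\varepsilon n$, and reveal the partners of its unmatched points one at a time. This takes at most $du$ steps. Whatever happened earlier, a step creates an edge inside $U$ with probability at most $du/(dn-2du)\le2u/n$. There are at most $2^{du}$ ways to choose $\lceil(1+\delta)u\rceil$ steps, and at most $(\mathrm en/u)^u$ choices of $U$. Hence \eqref{eq:sparse} fails with probability at most
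\[
\sum_{1\le u\le\varepsilon n}\Big(\frac{\mathrm en}{u}\Big)^u2^{du}\Big(\frac{2u}{n}\Big)^{(1+\delta)u}
=\sum_{1\le u\le\varepsilon n}\bigg(\mathrm e\,2^{d+1}\Big(\frac{2u}{n}\Big)^{\delta}\bigg)^u .
\]
The $u$-th term is at most $(\mathrm e/8)^u$ and tends to zero for fixed $u$. So the sum tends to zero by dominated convergence.

\vspace{0.05in}
\noindent{\bf Sparsity gives peels.}
Assume \eqref{eq:sparse}. Let $1\le|A|\le cn$ and $U=N[A]$, so that $|U|\le(d+1)|A|\le\varepsilon n$. Let $\lambda$ be the number of private views relative to $A$. In the graph induced by $U$, the nodes of $A$ have degree $d$, the private views have degree one, and all other nodes have degree at least two. Therefore
\[
(d-2)|A|-\lambda\;\le\;\sum_{v\in U}\big(\deg_U(v)-2\big)\;=\;2e(U)-2|U|\;<\;2\delta|U|\;\le\;|A|,
\]
that is, $\lambda>(d-3)|A|$. For $d\ge5$, some node of $A$ thus has three private views, which gives a peel.

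For $d=4$ we have $\lambda>|A|$, so some component $B$ of the graph induced by $A$ has more than $|B|$ private views. Then some $i\in B$ has two, say $j$ and $k$. For $\ell$, take a third private view of $B$ if $|B|\ge2$, and a third neighbor of $i$ if $B=\{i\}$. This is again a peel.

Every $H$ with $1\le|H|\le cn$ therefore has a peeling, and Lemma \ref{lem:peel} gives the second assertion. \done

\section{Proof of Proposition \ref{prop:cubic}}\label{app:cubic}

Suppose that some output meets $H$, and take a rule that produces one at the earliest time. Its inputs avoid $H$. It is not a merge, since the output of a merge is the union of its inputs. So $\Marg(R,G\setminus C)$ is a three-leaf star whose center $i$ is the only node of $H$ in $R\cup C$.

The path $H\setminus\{i\}$ lies in one component of $G\setminus(C\cup R)$ and contains two of the three neighbors of $i$. As $R$ is marginalizable, this component has at most one neighbor in $R$ other than $i$. It therefore accounts for at most one edge of the star. The third neighbor of $i$ also accounts for at most one, whether it lies in $C$, in $R$, or in a component of $G\setminus(C\cup R)$. So $i$ has degree at most two in the star, a contradiction. \done

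\end{document}
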